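\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Optimality Proof for Completely Uncoupled User Association
in Interdependent, State Dependent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the optimality theorem of Ramakrishnan, Ramaiyan
and Naveen for completely uncoupled user association. The network is finite
and interdependent, its state evolves deterministically and irreducibly, and
the users' memory is long enough to hold a cycle. We show that the
stochastically stable states are exactly the periodic states of largest sum
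utility. A periodic state that falls short by $\Delta$ has stationary
probability of order $\eps^{\Delta}$, where $\eps$ is the perturbation
parameter. The proof counts the level crossings of one real-valued quantity,
and needs no resistances, spanning trees or perturbation theory. The same
count handles independent and controlled Markov states, for Lipschitz
utilities and sufficiently long frames. It also gives optimality in time
average for an observed stationary ergodic state.
\end{abstract}

\section{Introduction}
A wireless user choosing among access points often sees nothing but its own
past choices and rates. An association rule that uses only this information
is called \emph{completely uncoupled}. Ramakrishnan, Ramaiyan and Naveen
\cite{RRN} designed such rules for networks in which the rates also depend on
a system state. Their main result concerns a hidden state that evolves
deterministically. Under irreducibility and interdependence, the
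stochastically stable states of their algorithm are the periodic patterns of
association with the largest sum utility.

The proof in \cite{RRN} classifies the recurrent classes of an unperturbed
chain and computes the resistances between them. It then minimizes over
spanning trees by \cite[Lemma 4.3]{MYP}, and applies Young's theorem
\cite{Young}, which rests on the tree formula for stationary distributions
\cite{FW}.

We replace these steps by one observation. Charge each content user the
exponent of the probability with which it became content, and let $V$ be the
total charge. Whenever some user is disturbed, $V$ rises by $d$ or more with
probability $O(\eps^d)$, and it soon falls to zero with probability bounded
below. Since upward and downward crossings of a level alternate,
disturbances at level $v$ occur at most $O(\eps^v)$ times as often as those
at level zero. Together with a direct lower bound, this proves the theorem
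and gives the order of the stationary probability of every periodic state.
The argument is complete in Section~\ref{sec:det} and quotes no outside
result.

The other three cases of \cite{RRN} follow from the same count, again under
interdependence.
\begin{enumerate}
\item Independent states: for Lipschitz utilities, we identify the
stochastically stable states under the conditions on the frames given in
\cite{RRN}.
\item Controlled Markov states: we obtain the same conclusion, but with a
constant in the frame length condition that differs from the one printed in
\cite{RRN} (Remark~\ref{rem:constant}).
\item Ergodic states: for an observed stationary ergodic state, the expected
fraction of time spent away from the optimum tends to zero with $\eps$.
\end{enumerate}
One further point needs care. Optimality among \emph{all} association
sequences, as the memory grows, holds for nondecreasing utilities. For
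general utilities it holds among sequences whose average rates converge, and
this restriction cannot be dropped (Remark~\ref{rem:liminf}).

\textbf{\emph{Related Work:}}
The rule with content and discontent users is that of Marden, Young and Pao
\cite{MYP}. Ramakrishnan and Ramaiyan \cite{RR} adapted it to utilities of
average rates, and Borowski, Marden and Shamma \cite{BMS} to correlated
equilibria. Bistritz and Leshem \cite{BL} obtained explicit bounds on the
stationary distribution of a variant. Recently, Shah and Marden \cite{SM}
studied the rule in the presence of a deviating player. All of these analyses
use spanning trees.

Several of our ingredients are borrowed. The spreading of discontent through
interdependence, Lemma~\ref{lem:three}(b), is the argument of \cite{MYP}. On
periodic states, $V$ is the resistance that appears in \cite{MYP,RRN}.
Balancing the flow across a cut is a classical device \cite{Kelly}. Ellison
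\cite{Ellison}, and Levine and Modica \cite{LM}, developed general methods
for stochastic stability based on waiting times and relative occupation
probabilities. What we add is the induction on the levels of $V$ over all
states, including those in which only some users are content. We know of no
earlier analysis of these rules along this line.

\textbf{\emph{Paper Outline:}}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:det} proves the
main theorem. Sections~\ref{sec:iid}, \ref{sec:markov} and \ref{sec:ergodic}
treat independent, controlled Markov and ergodic states. The Appendix holds
the additional estimates that these three sections need.

\section{System Model}\label{sec:model}
There are $N$ users and a finite set $\cS$ of system states. In slot $t$,
user $i$ chooses an access point $a_i(t)$ from a finite set $\cA_i$ and
receives the rate
\[
r_i(t)=f_i(s(t),a(t))\in[0,1].
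\]
Here $s(t)\in\cS$, and $a(t)\in\cA=\prod_i\cA_i$ is the association vector.
We assume $|\cA|\ge2$, since otherwise there is nothing to choose.

\textbf{\emph{Average Rate and Utilities:}}
User $i$ has a continuous utility $U_i:[0,1]\to[0,1-\eta]$, where $\eta>0$.
It is evaluated at the long-run rate
$\bar r_i=\liminf_{T\to\infty}T^{-1}\sum_{t<T}r_i(t)$.

\textbf{\emph{Optimization Framework:}}
The aim is to maximize $\sum_iU_i(\bar r_i)$. The algorithms have a fixed
parameter $z>N$ and a parameter $\eps>0$, which is always taken sufficiently
small. In particular, $\eps^z\le\eps^\eta\le1/2$. The letters $c$ and $C$
denote positive constants that do not depend on $\eps$ and may change from
line to line. We write $A\asymp B$ for $cB\le A\le CB$.

\section{Unknown State: Deterministic Evolution}\label{sec:det}
Here $s(t+1)=g(s(t),a(t))$ for a fixed map $g$. The two assumptions are those
of \cite{RRN}.

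\begin{assum}[Irreducibility]\label{as:irr}
Each system state can be steered to any other by a finite sequence of
association vectors. (Fewer than $|\cS|$ slots then suffice.)
\end{assum}

\begin{assum}[Interdependence]\label{as:int}
For all $s\in\cS$, $a\in\cA$ and every nonempty proper set $D$ of users, some
change of the associations of $D$ alone changes $f_j(s,a)$ for some
$j\notin D$.
\end{assum}

\subsection{User Association Algorithm}
User $i$ is either content ($q_i=1$) or discontent ($q_i=0$), and holds a
window length $K_i\in\{1,\dots,K_{\max}\}$. Its \emph{reference} association
and rate in slot $t$ are $a_i(t-K_i)$ and $r_i(t-K_i)$. In Algorithm~1 of
\cite{RRN}, each user does the following in every slot, with independent
randomness.
\begin{enumerate}
\item \emph{Choose.} A discontent user chooses uniformly from $\cA_i$. A
content user \emph{experiments} with probability $\eps^z$, also by choosing
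uniformly. Otherwise it repeats its reference association.
\item \emph{Test.} A user \emph{passes} if it is content and its association
and rate equal the reference ones. It then stays content and keeps $K_i$.
\item \emph{Toss.} Any other user redraws $K_i$ uniformly and tosses a coin.
It wins with probability $\eps^{1-U_i(\rho_i)}$, where $\rho_i$ is its mean
rate over the last $K_i$ slots, including the current one. It is content
after a win and discontent after a loss.
\end{enumerate}
Let $X(t)$ list the last $K_{\max}$ configurations $(s,a)$, together with all
$K_i$ and $q_i$, at the end of slot $t$. This is a Markov chain on a finite
set $\Omega$, and each $\rho_i$ is a function on $\Omega$. Let $\pi_\eps$ be a
stationary distribution.

\begin{defn}
A state $x$ is \emph{stochastically stable} if
$\liminf_{\eps\to0}\pi_\eps(x)>0$.
\end{defn}

\subsection{Configuration Cycles}
Call a slot \emph{quiet} if every user passes, and \emph{active} otherwise.
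Call a state \emph{content} if all users are content in it. The state after a
quiet slot is determined by the state before it.

\begin{defn}
A state is \emph{periodic} if the chain can return to it through one or more
slots, all of them quiet.
\end{defn}

At $\eps=0$ nobody experiments, and an active slot leaves some user
discontent forever. So the periodic states are the content recurrent states
of the unperturbed chain, which are the candidates compared in \cite{RRN}.

A \emph{configuration cycle} is a finite sequence of configurations that
follows $g$ and leads back to its first system state. Repeating a cycle of
length $n\le K_{\max}$, with all $K_i=n$, gives a periodic state. Periodic
states therefore exist whenever $K_{\max}\ge|\cS|$.

\subsection{Optimality Results}
Define the sum utility and the \emph{level} of a state by
\begin{equation}\label{eq:WV}
W=\sum_iU_i(\rho_i),\qquad V=\sum_iq_i\bigl(1-U_i(\rho_i)\bigr).
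\end{equation}
The level takes finitely many values in $[0,N]$, which do not depend on
$\eps$. It is zero exactly when all users are discontent, and it equals $N-W$
on content states. Write $V_t=V(X(t))$. Let $\mathcal F_t$ be the history
just before the tosses of slot $t$. It determines who tosses and with what
probabilities.

\begin{lemma}\label{lem:three}
Under Assumption~\ref{as:int}, the following hold.
\begin{enumerate}
\item[(a)] If slot $t$ is quiet, then $V_t=V_{t-1}$. If it is active, then
$\Pr(V_t\ge V_{t-1}+d\mid\mathcal F_t)\le C\eps^d$ for all $d>0$.
\item[(b)] If slot $t$ is active, then
$\Pr(V_{t+N-1}=0\mid\mathcal F_t)\ge c$.
\item[(c)] Given all earlier slots, slot $t$ is active with probability at
least $\eps^z/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) When a user passes, the rate entering its window equals the rate leaving
it, so its term in $V$ is unchanged. A rise of $d$ or more thus requires a
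set of users whose exponents sum to at least $d$ all to win. There are at
most $2^N$ such sets, and each wins with probability at most $\eps^d$.

(b) In any slot, all tosses are lost with probability at least $2^{-N}$. If
this happens in slot $t$, the set $D$ of discontent users is then nonempty.
Suppose that a slot begins with $D$ nonempty and proper. With probability at
least $2^{-N}$, the other users repeat their references. By
Assumption~\ref{as:int}, two choices of $D$ then give different rates to some
$j\notin D$, and one of these differs from the reference rate of $j$. The
users in $D$ make that choice with probability at least $1/|\cA|$. Hence $D$
grows strictly with probability at least $4^{-N}/|\cA|$. Once $D$ contains
everybody, it stays so with probability at least $2^{-N}$. Apply this to the
$N-1$ slots after $t$.

(c) Take a user with $|\cA_i|\ge2$. If it is discontent, it tosses. If it is
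content, it leaves its reference association with probability at least
$\eps^z/2$.
\end{IEEEproof}

The next lemma does the work of the spanning trees.

\begin{lemma}[Level crossings]\label{lem:cross}
Suppose that (a) and (b) hold. Let $w(v)$ be the expected number of active
slots $t\in\{1,\dots,n\}$ with $V_{t-1}=v$. Then
\[
w(v)\le C\bigl(1+\eps^v w(0)\bigr),
\]
uniformly in $n$ and in the initial distribution. The same holds for
expectations conditional on $\mathcal F_1$.
\end{lemma}

\begin{IEEEproof}
The case $v=0$ is trivial, so fix a level $v>0$. Call slot $t$ an upcrossing
if $V_{t-1}<v\le V_t$, and a downcrossing if $V_{t-1}\ge v>V_t$. Let
$J^\uparrow$ and $J^\downarrow$ be their expected numbers among the first $n$
slots. The two kinds alternate, so $J^\downarrow\le J^\uparrow+1$.

If $V_{t-1}=v$ and $V_{t+N-1}=0$, one of the slots $t,\dots,t+N-1$ is a
downcrossing. Each downcrossing serves at most $N$ values of $t$, and fewer
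than $N$ values of $t\le n$ have $t+N-1>n$. By (b), it follows that
$c\,w(v)\le N(J^\downarrow+1)$. Bounding $J^\uparrow$ by (a), we get
\begin{equation}\label{eq:cross}
w(v)\le C+C\sum_{u<v}\eps^{v-u}w(u).
\end{equation}
Induction over the finitely many levels completes the proof.
\end{IEEEproof}

Now run the chain in stationarity, with $t\in\mathbb Z$, and put
$\theta=\Pr(V_0=0)$. Dividing by $n$ in Lemma~\ref{lem:cross} and letting
$n\to\infty$ gives
\begin{equation}\label{eq:flux}
\Pr(V_0=v,\ \text{slot $1$ is active})\le C\theta\eps^v.
\end{equation}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as:irr}, every periodic state $x$ satisfies
$\pi_\eps(x)\ge c\,\theta\eps^{V(x)-z}$.
\end{lemma}

\begin{IEEEproof}
The configurations stored in $x$ follow $g$, because $x$ can be reached after
arbitrarily many slots. From level zero, the users can steer the system to
the first stored system state and then play the stored associations. They can
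lose all tosses before the last slot, and in that slot draw the window
lengths of $x$ and all win. This takes at most $|\cS|+K_{\max}$ slots and has
probability at least $c\eps^{V(x)}$. By stationarity,
\[
\psi:=\Pr(V_{-1}=0,\ X(0)=x)\ge c\,\theta\eps^{V(x)}.
\]
Let $x$ return to itself in $\tau$ quiet slots. For $j\ge0$, consider the
event that $V_{-j\tau-1}=0$, that $X(-j\tau)=x$, and that nobody experiments
in the next $j\tau$ slots. Each of these events implies $X(0)=x$. They are
disjoint, since they specify different last visits to level zero. Therefore
\[
\pi_\eps(x)\ge\psi\sum_{j\ge0}(1-\eps^z)^{N\tau j}
\ge\frac{\psi}{N\tau\eps^z},
\]
as required.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:irr} and \ref{as:int} hold, and suppose that a
periodic state exists (for instance, $K_{\max}\ge|\cS|$). Let $W^*$ be the
largest sum utility of a periodic state. Then
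\begin{align*}
\pi_\eps(x)&\asymp\eps^{W^*-W(x)} &&\text{if $x$ is periodic},\\
\pi_\eps(x)&\le C\eps^{z-N+W^*} &&\text{otherwise}.
\end{align*}
In particular, the stochastically stable states are exactly the periodic
states with $W=W^*$, and their total probability tends to one.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:flux} and (c), $\Pr(V_0=v)\le C\theta\eps^{v-z}$. With
Lemma~\ref{lem:lower}, this gives
\[
\pi_\eps(x)\asymp\theta\eps^{N-W(x)-z}\quad\text{for periodic }x.
\]
During $|\Omega|$ consecutive quiet slots some state repeats, so the last
state is periodic. The states that are not periodic therefore have total
probability at most $|\Omega|\Pr(\text{slot $1$ is active})\le C\theta$, by
\eqref{eq:flux}. Summing over all states and using $z>N$, we get
$1\asymp\theta\eps^{N-W^*-z}$. Substituting for $\theta$ proves both
estimates.
\end{IEEEproof}

\begin{remark}
In \cite{RRN}, stability is defined with a limit in place of our lower limit.
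The two agree here. Every state leads to level zero and from there to a fixed
periodic state, so $\pi_\eps$ is unique. By Cramer's rule, $\pi_\eps(x)$ is a
ratio of linear combinations of real powers of $\eps$. Being bounded, it
converges.
\end{remark}

\begin{corollary}\label{cor:opt}
Under Assumption~\ref{as:irr}, as $K_{\max}\to\infty$, $W^*$ tends to the
supremum of $\sum_iU_i(\bar r_i)$ over the association sequences whose
average rates converge. If all $U_i$ are nondecreasing, this is also the
supremum over all association sequences.
\end{corollary}

\begin{IEEEproof}
Along the quiet run from a periodic state $x$, the rate of user $i$ has
period $K_i$, so its average converges to $\rho_i(x)$. By irreducibility this
run can be joined from any initial system state. Thus $W^*$ is at most the
first supremum.

Conversely, take the first $T$ slots of any sequence, and close them into a
configuration cycle with fewer than $|\cS|$ further slots. This changes each
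mean rate by at most $|\cS|/T$. By uniform continuity,
\[
\liminf_{K_{\max}\to\infty}W^*\ge
\limsup_{T\to\infty}\sum_iU_i\Bigl(\frac1T\sum_{t<T}r_i(t)\Bigr).
\]
The right side is at least $\sum_iU_i(\bar r_i)$ if the averages converge, or
if the $U_i$ are nondecreasing.
\end{IEEEproof}

\begin{remark}\label{rem:liminf}
The distinction in Corollary~\ref{cor:opt} is not made in \cite{RRN}, but it
is necessary. Take one system state, two users and two access points. Let the
rates be $(1,0)$ if $a_1=a_2$ and $(0,1)$ otherwise, and let
$U_i(r)=(1-r)/2$. Both assumptions hold, and $W^*=1/2$ for every $K_{\max}$.
Alternating the two rate vectors on rapidly growing blocks gives
$\bar r_1=\bar r_2=0$, and sum utility $1$. For the same reason, the rates in
\eqref{eq:iid} and \eqref{eq:erg} below are the rates actually received. The
formulations in \cite{RRN} also admit smaller rates, which makes no
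difference for nondecreasing utilities.
\end{remark}

\section{Unknown State: Independent State Evolution}\label{sec:iid}
Now the system state is drawn afresh in each slot from a law $\mu(\cdot,a)$
that depends on the current association vector. Put
$\hat r_i(a)=\sum_s\mu(s,a)f_i(s,a)$.

\begin{assum}\label{as:mean}
The utilities are Lipschitz, and Assumption~\ref{as:int} holds with
$\hat r_j(a)$ in place of $f_j(s,a)$.
\end{assum}

\subsection{Utility Maximization Algorithm}
Algorithm~2 of \cite{RRN} runs the three steps above once per frame of $L$
slots, with all window lengths fixed at $K$. Associations are constant within
a frame. The rate of user $i$ is replaced by its average $R_i(l)$ over frame
$l$, and the rate test becomes $|R_i(l)-R_i(l-K)|<\delta$. As in \cite{RRN},
$L$ and $\delta$ depend on $\eps$ so that, for some fixed $k>0$,
\begin{equation}\label{eq:frames}
\delta\to0,\qquad L\delta^2\ge z\log(1/\eps),\qquad L\eps^k\to\infty.
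\end{equation}

\subsection{Optimality Results}
Let $Z(l)$ list the last $K$ association vectors and all $q_i$. This process
need not be Markov, but it becomes a finite Markov chain once the averages of
the last $K$ frames are appended. Take any stationary version of that chain,
and let $\pi_\eps$ be the law of $Z(0)$.

Define $W$ and $V$ by \eqref{eq:WV}, where $\rho_i$ is now the mean of
$\hat r_i$ over the $K$ stored vectors. The largest value of $W$ is
\begin{equation}\label{eq:iid}
W^*=\max_p\sum_iU_i\Bigl(\sum_ap(a)\hat r_i(a)\Bigr),
\end{equation}
where $p$ ranges over the distributions on $\cA$ with values in
$\{0,1/K,\dots,1\}$.

Put $\zeta=1/\log(1/\eps)$. Call frame $l$ \emph{accurate} if
$|R_i(l)-\hat r_i(a(l))|\le\zeta$ for all $i$. We need only two facts about
the noise.
\begin{enumerate}
\item[(N1)] Given the past and $a(l)$, frame $l$ is inaccurate with
probability at most $\xi$, where $\xi=O(\eps^n)$ for every $n$.
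\item[(N2)] If the associations in frames $l-K,\dots,l$ are fixed in advance
and $a(l)=a(l-K)$, then, whatever happened earlier,
$\Pr(|R_i(l)-R_i(l-K)|\ge\delta)\le C\eps^z$.
\end{enumerate}

\begin{lemma}\label{lem:noise}
Suppose that Assumption~\ref{as:mean}, (N1) and (N2) hold, and that
$\delta\to0$. Then (c) and \eqref{eq:flux} hold with frames in place of
slots, and $\pi_\eps(x)\ge c\,\theta\eps^{V(x)-z}$ for every content state
$x$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:noise}.
\end{IEEEproof}

\begin{theorem}\label{thm:iid}
Under Assumption~\ref{as:mean} and \eqref{eq:frames}, every content state
satisfies $\pi_\eps(x)\asymp\eps^{W^*-W(x)}$, and the other states have
probability $O(\eps^{z-N+W^*})$. The stochastically stable states are
therefore exactly the content states that attain \eqref{eq:iid}.
\end{theorem}

\begin{IEEEproof}
By Hoeffding's inequality \cite{Hoeffding}, a sum of independent variables
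with ranges of lengths $b_j$ deviates from its mean by $y$ or more with
probability at most $2\exp(-2y^2/\sum_jb_j^2)$. With $L$ terms of range
$1/L$, this gives (N1) with $\xi=2N\exp(-2L\zeta^2)$. With $2L$ such terms,
it gives (N2) with the bound $2\exp(-L\delta^2)\le2\eps^z$.

By Lemma~\ref{lem:noise}, $\pi_\eps(x)\asymp\theta\eps^{N-W(x)-z}$ for
content $x$. Any other state is followed by an active frame, so these states
have total probability at most $C\theta$. Summing over all states gives
$\theta\asymp\eps^{z-N+W^*}$, as before.
\end{IEEEproof}

\section{Known State: Controlled Markov Evolution}\label{sec:markov}
Here the users observe the system state, which moves according to a kernel
$P(s'\mid s,a)$. They run the algorithm of Section~\ref{sec:iid}, except that
user $i$ chooses for each frame a map $h_i:\cS\to\cA_i$. As in \cite{RRN},
every joint choice $h$ is assumed to give an ergodic kernel $P_h$. Let
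$\hat r_i(h)$ be the stationary mean of $f_i(s,h(s))$. The current system
state is appended to the Markov chain of Section~\ref{sec:iid}.

\begin{corollary}\label{cor:markov}
There is a constant $\kappa$, depending only on the kernels and the $f_i$,
with the following property. Suppose that Assumption~\ref{as:mean} holds for
$\hat r_i(h)$, that \eqref{eq:frames} holds, and that
$L\delta^2\ge\kappa z\log(1/\eps)$. Then the conclusions of
Theorem~\ref{thm:iid} hold with $h$ in place of $a$.
\end{corollary}
\begin{IEEEproof}
Only (N1) and (N2) need to be checked. This is done in
Appendix~\ref{app:markov}.
\end{IEEEproof}

\begin{remark}\label{rem:constant}
In place of $\kappa$, \cite{RRN} prints the factor $(1-\lambda)/(1+\lambda)$,
where $\lambda$ bounds the second largest eigenvalue modulus. The
concentration inequality invoked there \cite[Theorem 2.3]{FJS} has a variance
factor of the reciprocal form. We do not claim the result with the printed
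factor.
\end{remark}

\section{Known State: Ergodic State Evolution}\label{sec:ergodic}
Finally, let $s(t)$ be a stationary ergodic process with marginal $\mu$,
independent of the users' randomness. Discard the states with $\mu(s)=0$. The
users see $s(t)$ before they choose.

\subsection{Utility Maximization Algorithm}
Algorithm~3 of \cite{RRN} uses the three steps of Section~\ref{sec:det}, with
a separate window of fixed length $K$ for each system state. The references
in slot $t$ come from the $K$th most recent earlier occurrence of $s(t)$. Let
$\rho_{i,s}$ be the mean rate of user $i$ over the last $K$ occurrences of
$s$, up to and including the current slot. In the toss, $U_i$ is evaluated at
$\sum_s(t_s/t)\rho_{i,s}$, where $t_s$ counts the occurrences of $s$ so far.

\subsection{Optimality Results}
Let $Y(t)$ list all $q_i$ and, for each system state, the association vectors
at its last $K$ occurrences. Define $W$ and $V$ by \eqref{eq:WV}, with
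$\rho_i=\sum_s\mu(s)\rho_{i,s}$. The largest value of $W$ is
\begin{equation}\label{eq:erg}
W^*=\max_p\sum_iU_i\Bigl(\sum_{s,a}\mu(s)p(a,s)f_i(s,a)\Bigr),
\end{equation}
where each $p(\cdot,s)$ is a distribution with values in $\{0,1/K,\dots,1\}$.
Call a state \emph{optimal} if it is content and has $W=W^*$.

The process $Y$ need not be Markov, but Lemmas~\ref{lem:three} and
\ref{lem:cross} did not use the Markov property. Fix $\eps$ and condition on
the whole path of the system state. Almost surely $t_s/t\to\mu(s)$. So from
some slot $t_0$ on, all windows are full and each winning probability is
within a factor $2$ of $\eps^{1-U_i(\rho_i)}$. From then on both lemmas hold,
with the same proofs and with constants independent of the path.

A \emph{search} starts at an active slot that follows a content state. It
ends with the first slot, possibly the same one, after which the state is
content again. It \emph{fails} if that state is not optimal. After $t_0$, a
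search can start only through an experiment, so one starts in any given slot
with probability at most $N\eps^z$.

\begin{lemma}\label{lem:search}
Under Assumption~\ref{as:int}, there are numbers $\chi(\eps)$, tending to zero
with $\eps$, such that the following holds for almost every path. The
expected number of failed searches starting in $[t_0,T]$ is at most
$\chi(\eps)\eps^zT+o(T)$ as $T\to\infty$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:search}.
\end{IEEEproof}

\begin{theorem}\label{thm:erg}
For a stationary ergodic system state, under Assumption~\ref{as:int},
\[
\lim_{\eps\to0}\,\limsup_{T\to\infty}\frac1T\sum_{t=1}^T
\Pr\bigl(Y(t)\text{ is not optimal}\bigr)=0.
\]
In particular, whenever $Y(t)$ has a limiting law $\pi_\eps$, every
stochastically stable state is content and attains \eqref{eq:erg}.
\end{theorem}

\begin{IEEEproof}
Every slot of a search is active. By (b), all users are discontent after $N$
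slots with probability at least $c$, and they then all win with probability
at least $\eps^N$. So a search has mean length at most $C\eps^{-N}$. In the
long run, searches occupy an expected fraction at most $C\eps^{z-N}$ of the
time.

By (c), the wait from the end of a search to the start of the next has
conditional mean at most $2\eps^{-z}$, and $W$ is constant during it. By
Lemma~\ref{lem:search}, the waits after failed searches occupy an expected
fraction at most $2\chi(\eps)$ of the time. The time before the first search
that starts after $t_0$ has finite mean, and at all remaining times $Y$ is
optimal. Averaging over the path by Fatou's lemma bounds the upper limit by
$C\eps^{z-N}+2\chi(\eps)$.
\end{IEEEproof}

\section{Conclusion}
In an interdependent network, a disturbance rarely raises the level $V$ and
often resets it to zero. Comparing upward and downward crossings turns these
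two facts into an upper bound on the time spent at each level. One explicit
way of entering a periodic state gives the matching lower bound. This proves
the main theorem of \cite{RRN}, and the same crossing lemma serves in the
three random settings under the conditions stated above.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
Accuracy has two consequences. First, suppose that the last $K$ frames are
accurate. Since $\eps^{-\zeta}=e$ and $U_i$ is Lipschitz, each winning
probability is then within a constant factor of $\eps^{1-U_i(\rho_i)}$.
Second, suppose that frames $l$ and $l-K$ are accurate and that user $i$
passes in frame $l$. Then $\hat r_i(a(l))$ and $\hat r_i(a(l-K))$ differ by
less than $\delta+2\zeta$. As $\hat r_i$ takes finitely many values, they are
equal for small $\eps$.

\emph{Upper bound.} The proof of (c) is unchanged. A quiet frame has
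$a(l)=a(l-K)$, so it preserves $V$. By the two consequences above, the bound
in (a) holds whenever frames $l-K,\dots,l$ are accurate.

For (b), let the users make the choices and lose the tosses prescribed in the
proof of Lemma~\ref{lem:three}, now so as to make $\hat r_j$ differ from its
value $K$ frames earlier. This has conditional probability at least $c$,
whatever the noise. It leads to level zero unless one of the at most $N+K$
frames involved is inaccurate.

By (N1), in stationarity these exceptions add at most $Cn\xi$ to the right
side of \eqref{eq:cross}. The same induction gives
\[
\Pr(V_0=v,\ \text{frame $1$ is active})\le C(\theta\eps^v+\xi).
\]
Summing over $v$ and using (c), we get $\eps^z/2\le C(\theta+\xi)$. Hence
$\theta\ge c\eps^z$, and so $\xi\le\theta\eps^N\le\theta\eps^v$ for small
$\eps$. This proves \eqref{eq:flux}.

\emph{Lower bound.} Fix a content state $x$, and let
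$n=\lfloor c_0\eps^{-z}\rfloor$ for a small constant $c_0>0$. Let $E$ be the
event that
\begin{itemize}
\item $V_{-K}=0$, and frames $-K+1,\dots,n$ run cyclically through the
association vectors of $x$;
\item all tosses in frames $-K+1,\dots,-1$ are lost, all tosses in frame $0$
are won, and frames $1,\dots,n$ are quiet.
\end{itemize}
Condition on a history with $V_{-K}=0$. Generate in advance the frame
averages for the prescribed associations, and let the algorithm use them for
as long as it follows those associations. By (N1) and (N2), with probability
at least $1-K\xi-CNn\eps^z\ge1/2$, the first $K$ frames are accurate and all
$Nn$ later comparisons differ by less than $\delta$. Given such averages, the
users' own randomness produces $E$ with probability at least
$c\eps^{V(x)}(1-\eps^z)^{Nn}$. The last factor is bounded below, so
$\Pr(E)\ge c\,\theta\eps^{V(x)}$.

Shift $E$ back by $jK$ frames, for $0\le j\le n/K$. Each shifted event implies
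$Z(0)=x$, and they specify different last visits to level zero before time
$0$. Thus $\pi_\eps(x)\ge(n/K)\Pr(E)\ge c\,\theta\eps^{V(x)-z}$.
\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:markov}}\label{app:markov}
We use the martingale argument of Glynn and Ormoneit \cite{GO}. Fix $i$ and
$h$. Since $P_h$ is finite and ergodic, there is a function $\phi$ with
\[
\phi(s)-P_h\phi(s)=f_i(s,h(s))-\hat r_i(h).
\]
Choose $b\ge1$ with $|\phi|\le b$ for all $i$ and $h$. Consider a frame with
system states $s_1,\dots,s_L$, followed by $s_{L+1}$. The quantity
$L(R_i-\hat r_i(h))$ differs by at most $2b$ from
\[
M=\sum_{t=1}^L\bigl(\phi(s_{t+1})-P_h\phi(s_t)\bigr),
\]
which is a sum of martingale differences bounded by $2b$. Azuma's inequality
\cite{Azuma} for such a sum states that
$\Pr(|M|\ge u)\le2\exp(-u^2/(8Lb^2))$. So, from any initial state and for
$Ly\ge4b$,
\[
\Pr(|R_i-\hat r_i(h)|\ge y)\le2\exp\bigl(-Ly^2/(32b^2)\bigr).
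\]
For small $\eps$, both $y=\zeta$ and $y=\delta/2$ satisfy $Ly\ge4b$. The first
gives (N1). The second, applied to two frames, gives (N2) with
$\kappa=128b^2$.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}
Let $V^*=N-W^*$. Choose $\gamma>0$ such that every content state that is not
optimal has $V\ge V^*+\gamma$, and put $H=\lceil\eps^{-V^*-\gamma/2}\rceil$.
Consider a search that starts in slot $t\ge t_0$, and condition on
$\mathcal F_t$.

\emph{It is unlikely to fail within $H$ slots.} The last slot of a failed
search is active, contains a win, and ends at level at least $V^*+\gamma$. A
win has probability at most $N\eps^\eta$. Together with (a), this shows that
an active slot starting from level $u$ is of this kind with probability at
most $C\eps^{\max\{\eta,V^*+\gamma-u\}}$. By Lemma~\ref{lem:cross}, with
$w(0)\le H$, the probability of failure within $H$ slots is at most
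\[
C\sum_u(1+H\eps^u)\,\eps^{\max\{\eta,V^*+\gamma-u\}}
\le C(\eps^\eta+\eps^{\gamma/2}).
\]

\emph{For most $t$, it is unlikely to last longer.} By the ergodic theorem,
we can fix $m$ such that, with probability $\sigma>0$, a block of $m$ slots
contains every system state at least $K$ times. Call an interval of $N+m$
slots \emph{rich} if its last $m$ slots have this property. Put
$\beta=\sigma/(2(N+m))$, and call $t$ \emph{good} if $[t,t+H)$ contains at
least $\beta H$ disjoint rich intervals.

The number of rich intervals in $[t,t+H)$, divided by $H$, tends to $\sigma$
almost surely as $H\to\infty$. A greedy choice of disjoint ones keeps at least
a fraction $1/(N+m)$ of them. Hence the unconditional probability
$\nu(\eps)$ that a slot is not good tends to zero with $\eps$. By the ergodic
theorem again, on almost every path the slots that are not good have density
$\nu(\eps)$.

A search that includes the first slot of a rich interval ends within that
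interval with conditional probability at least $c\eps^{V^*}$. Indeed, by (b),
all users are discontent after the first $N$ slots with probability at least
$c$. They can then play the associations of an optimal state at the last $K$
occurrences of each system state in the interval, lose all tosses before the
final slot, and all win in it. For good $t$, the search therefore lasts more
than $H$ slots with probability at most
\[
(1-c\eps^{V^*})^{\beta H}\le\exp(-c\eps^{-\gamma/2}).
\]

Given the path, a search starts in any one slot with probability at most
$N\eps^z$, whether or not that slot is good. The lemma follows with
\[
\chi(\eps)=C\bigl(\nu(\eps)+\eps^\eta+\eps^{\gamma/2}
+\exp(-c\eps^{-\gamma/2})\bigr).
\]
\hfill\IEEEQED

\end{document}
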